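\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}

\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cr}{\mathfrak{C}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Hit}{\mathsf{Hit}}

\title{A Complete Invariant for Validity and Breadth\\ in Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, an algorithm watches an enumeration of an unknown language from a known collection. It tries to be \emph{valid}, staying inside the language, and \emph{broad}, covering much of it. These goals can be made precise in many ways, and each way has so far needed its own analysis. Kleinberg and Wei introduced a topology on collections of languages as a tool for one such analysis.

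We prove that the Cantor--Bendixson rank of this topology is a complete invariant. Consider all success criteria that depend, monotonically and in the limit, on which of the algorithm's hypotheses lie inside the true language, which contain it, and which contain the next example. Every such criterion is solvable on exactly those countable collections whose rank is at most some threshold. Two countable collections admit the same criteria if and only if they have the same rank.

We then compute the thresholds for notions of breadth. However one defines a negligible set of steps, a valid algorithm can cover the next example outside a negligible set on one of only three classes of collections: the identifiable ones, the countable ones in which every language has finite rank, or all countable ones. A parallel classification holds for the set of generated strings. It gives a converse to the density theorem of Kleinberg and Wei: an analytic collection can be generated with positive lower density under every ordering of the strings if and only if it is countable.
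\end{abstract}

\tableofcontents

\section{Introduction}

An adversary picks a language $K$ from a known collection $\X$ and lists its strings one at a time, in any order. What can an observer learn about $K$? In the model of Gold and Angluin \cite{Gold,Angluin} the observer must eventually name $K$, which is impossible already for the regular languages. Kleinberg and Mullainathan \cite{KM} asked only that the observer eventually produce unseen strings of $K$, and showed that this is possible for every countable collection. Many other goals lie between these two. This paper studies that range of goals as a whole.

\subsection{The trade-off between breadth and validity}

An algorithm can stay inside $K$ by retreating to ever smaller parts of it, avoiding hallucination at the price of mode collapse. Kleinberg and Wei \cite{KW25} measured this price by density, in two settings.

In \emph{index-based} generation the algorithm holds a hypothesis from $\X$ at each step, and its hypotheses must eventually be subsets of $K$. Kleinberg and Wei showed that the hypothesis can also equal $K$ infinitely often, although some collections force it to be very sparse in $K$ infinitely often. In \emph{element-based} generation one looks at the set of all strings ever output. They showed that for every countable collection and every ordering of the strings, this set can have lower density at least $1/8$ in $K$. The optimal constant is $1/2$ \cite{KW26a,Cai}.

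Other definitions of breadth give other answers. Covering all but finitely many strings requires a condition close to Angluin's \cite{CP,KMV}. Covering a positive fraction of every long interval is impossible for some countable collections, but possible when every language has finite rank in the topology of \cite{KW25}; see \cite{KW26b,KW26c}. Each definition has come with its own algorithm, its own adversary, and its own condition on $\X$.

\subsection{Formalizing the range of possible goals}

Let $H_t$ be the set of strings that the algorithm regards as correct after $t$ examples. We can ask three basic things about it: whether it lies inside $K$, whether it contains $K$, and whether it contains the next example. We call any monotone, asymptotic requirement on the answers a \emph{criterion}. Identification, index-based generation, and accuracy infinitely often are criteria. So are all bounds on the long-run frequency or spacing of hallucinations and omissions.

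One might expect different criteria to respond to different features of a collection, so that $\X$ is easier than $\Y$ for one purpose and harder for another.

\medskip\noindent\textbf{Question ($\ast$)}
\begin{quote}\emph{Is there a single invariant of a collection that decides, for every criterion, whether the criterion can be met?}\end{quote}

The same issue arises if we compare definitions instead of collections.

\medskip\noindent\textbf{Question ($\ast\ast$)}
\begin{quote}\emph{Which notions of breadth are compatible with validity, and how many essentially different notions are there?}\end{quote}

Finally, the known density theorems hold for every ordering of the strings, under assumptions on the collection. Generation alone is possible for many uncountable collections \cite{Li}, so it is not clear that these assumptions are needed.

\medskip\noindent\textbf{Question ($\ast\!\ast\!\ast$)}
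\begin{quote}\emph{Which collections can be generated with positive density under every ordering?}\end{quote}

We answer ($\ast$) affirmatively for countable collections. The invariant is the Cantor--Bendixson rank that appears in \cite{KW25} as a device in a proof. In particular, countable collections are well-ordered by difficulty, simultaneously for all criteria. We then use the rank to answer ($\ast\ast$), and we answer ($\ast\!\ast\!\ast$) for all analytic collections.

\subsection{Further Related Work}

Several known theorems compute the threshold of one criterion. Angluin's tell-tale condition says that the rank is $1$; see \cite{KW26a} for a topological treatment. The $k$-Angluin condition of Charikar, Pabbaraju and Tewari \cite{CPT}, which characterizes identification with lists of size $k$, says that the rank is at most $k$. Kleinberg and Wei \cite{KW26c} determine the optimal Banach density of the output set for each fixed ordering. These are the closest results to ours. Each of them fixes the goal, whereas we quantify over goals. Infinitely many element-based errors are studied in \cite{PWZ,SBC}.

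Reductions between identification problems were studied by Jain and Sharma \cite{JS}, and topologically by de Brecht and Yamamoto \cite{dBY}. Those reductions preserve the final answer. Ours must preserve the quality of each hypothesis at the step when it is made. Luo and Schulte \cite{LS} use the Cantor--Bendixson rank of a coarser topology to measure mind changes on identifiable collections, all of which have rank $1$ in the present sense.

We borrow several tools. Our chain of hypotheses descends from the critical chains of \cite{KM,KW25} and the nested tell-tales of \cite{CPT}, and it uses the notion of an active language from \cite{Li}. Waiting before changing hypothesis, and generating extra strings before descending, both appear in \cite{KW25}. Locking is due to Blum and Blum \cite{BB}, and adversaries that reveal the layers of a chain one by one are used in \cite{KW26b,KW26c}. The game in Section~\ref{sec:game} is a variant of Laflamme's filter games \cite{Laf}, and our sparse and thin sets come from the theory of Q-points and rapid filters.

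\section{Overview of Results}

\subsection{Formal Definitions: Criteria and Rank}

Let $\N=\{1,2,\dots\}$, and let $U=\{u_1,u_2,\dots\}$ be the set of strings. A \emph{language} is an infinite subset of $U$, and a \emph{collection} is a nonempty set of languages. An \emph{enumeration} $w_1,w_2,\dots$ of $K$ lists each string of $K$ once, and $S_t=\{w_1,\dots,w_t\}$. (Our algorithms also work when repetitions are allowed.) A \emph{history in $L$} is a finite sequence of distinct strings of $L$.

An \emph{algorithm} is a function from histories to subsets of $U$, and $H_t$ is its value on $(w_1,\dots,w_t)$. It is \emph{index-based} if its values lie in the collection. As in \cite{KW25}, we impose no computability requirement. A run on an enumeration of $K$ has three sets of good steps:
\[
\Val=\{t: H_t\subseteq K\},\qquad \Com=\{t:H_t\supseteq K\},\qquad \Hit=\{t: w_t\in H_{t-1}\}.
\]
We call these steps \emph{valid}, \emph{complete}, and \emph{hits}. A step is \emph{accurate} if it is valid and complete, and a \emph{miss} if it is not a hit. Write $A\subseteq^* B$ if $A\setminus B$ is finite.

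\begin{dfn}[Criterion]
A \emph{criterion} is a set $\Cr$ of triples of subsets of $\N$ that is closed upward under $\subseteq^*$ in each coordinate. It is \emph{solvable on $\X$} if some algorithm has $(\Val,\Com,\Hit)\in\Cr$ on every enumeration of every $K\in\X$.
\end{dfn}

Thus we assume only that good steps never hurt and that finitely many steps never matter. A criterion need not be measurable, or invariant under shifts of time.

The topology of \cite{KW25} has basic open sets $\{L'\in\X: F\subseteq L'\subseteq L\}$, for $L\in\X$ and finite $F$. The non-isolated points of $\Z\subseteq\X$ form the set
\[
d(\Z)=\{L\in\Z:\text{ for every finite }F\subseteq L\text{ there is }L'\in\Z\text{ with }F\subseteq L'\subsetneq L\}.
\]

\begin{dfn}[Rank]
Put $\X^{(0)}=\X$ and $\X^{(\beta+1)}=d(\X^{(\beta)})$, and take intersections at limit ordinals. The rank $\rho(L)$ of a language is the largest $\beta$ with $L\in\X^{(\beta)}$. The rank $\rk(\X)$ of the collection is the least $\alpha$ with $\X^{(\alpha)}=\emptyset$. If there is no such ordinal, the rank is $\infty$, which exceeds all ordinals.

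The \emph{coarse ranks} $\rho^*(L)$ and $\rk^*(\X)$ are defined in the same way, except that $d$ also requires $L\setminus L'$ to be infinite.
\end{dfn}

A countable collection has rank $\infty$ or a countable ordinal. The inequality $\rk(\X)\le\omega$ says that every language has finite rank.

\begin{example}\label{ex:ranks}
The collection $\{U\setminus F:|F|<r\}$ has rank $r$ and coarse rank $1$. The infinite regular languages have rank and coarse rank $\infty$. Indeed, such a language $L$ contains a set $xy^*z$ with $y$ nonempty. For finite $F\subseteq L$, the regular language $F\cup x(yy)^*z$ lies in $L$ and omits infinitely many of its strings.
\end{example}

\subsection{Overview of Results: Index-Based Generation}

Our main theorem answers Question ($\ast$).

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Every criterion $\Cr$ has a threshold $\lambda(\Cr)$, an ordinal or $\infty$, such that $\Cr$ is solvable on a countable collection $\X$ if and only if $\rk(\X)\le\lambda(\Cr)$. In that case an index-based algorithm solves it.
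\item For countable $\X$ and $\Y$, every criterion solvable on $\Y$ is solvable on $\X$ if and only if $\rk(\X)\le\rk(\Y)$.
\item Every countable ordinal $\alpha\ge1$, as well as $\infty$, is the rank of a countable collection and the threshold of a criterion.
\end{enumerate}
\end{thm}

For example, any criterion solvable on the infinite regular languages, or on the cofinite sets, is solvable on every countable collection. The criteria are linearly ordered too: of any two, one is solvable on every countable collection on which the other is.

\xhdr{Density in place of completeness}
An ordering of $U$ gives each $x\in K$ a position $\pi_K(x)\in\N$ among the strings of $K$. The \emph{lower density} of $H$ in $K$ is $\liminf_n |\pi_K(H\cap K)\cap[1,n]|/n$. For a fixed ordering, the achievable densities depend on more than the rank \cite{KW25}. For guarantees that hold under every ordering, the same thresholds apply, with the coarse rank. Here and below, the algorithm may depend on the ordering.

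\begin{thm}\label{thm:density}
Let $\Cr$ be a criterion that does not depend on $\Hit$, and let $\X$ be countable. The following are equivalent.
\begin{enumerate}
\item[(a)] $\rk^*(\X)\le\lambda(\Cr)$.
\item[(b)] $\Cr$ is solvable on $\X$ when $\Com$ is replaced by $\{t: K\subseteq^* H_t\}$.
\item[(c)] For every ordering of $U$, $\Cr$ is solvable on $\X$ when $\Com$ is replaced by the set of $t$ such that $H_t$ has positive lower density in $K$.
\end{enumerate}
\end{thm}

Kleinberg and Wei asked what is gained by allowing invalid steps on a set of density zero. For index-based generation we find the whole trade-off between the frequencies of invalid and accurate steps.

\begin{thm}\label{thm:freq}
Let $0<p\le1$ and $0\le q\le1$. Consider the criterion that the accurate steps have lower density at least $p$ in $\N$ and the invalid steps have upper density at most $q$. Its threshold is the largest integer $r$ with $rp\le1$ and $(r-1)p\le q$.
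\end{thm}

For $q=0$ the threshold is $1$. By Theorem~\ref{thm:density}, if $\rk^*(\X)>1$ then under some ordering an algorithm with so few invalid steps cannot guarantee valid, dense hypotheses on any fixed positive fraction of the steps. The case $q=1$ parallels the classical hierarchy for frequency identification \cite{Pitt}.

\xhdr{All notions of breadth}
A direct way to measure the breadth of a hypothesis is to test it on the next example. A notion of breadth then says which sets of misses are acceptable.

\begin{dfn}[Tolerance and level]
A \emph{tolerance} is a nonempty family $\I$ of subsets of $\N$ that is closed downward under $\subseteq^*$. It is an \emph{ideal} if it is also closed under finite unions and $\N\notin\I$.

A \emph{rate} is a strictly increasing $f:\N\to\N$ with $f(x)>x$. A set $M$ is \emph{$(r,f)$-sparse} if $|M\cap[x,f(x)]|\le r$ for all $x$. It is \emph{$f$-thin} if $|M\cap[1,f(i)]|<i$ for all $i$.

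The \emph{level} $\ell(\I)$ is $\infty$ if $\I$ contains all $f$-thin sets for some rate $f$. Otherwise it is the supremum, in $\{0,1,\dots,\omega\}$, of the integers $r$ such that $\I$ contains all $(r,f)$-sparse sets for some rate $f$.
\end{dfn}

\begin{example}\label{ex:levels}
The finite sets have level $0$. The sets that contain only finitely many runs of $r+1$ consecutive integers have level $r$. The sets of upper Banach density zero, which occupy a vanishing fraction of all long intervals, have level $\omega$: they include the $(r,2x)$-sparse sets, but for every $f$ some $f$-thin set contains arbitrarily long intervals. The sets of density zero have level $\infty$, as do the sets with $\sum_{t\in M}1/t<\infty$.
\end{example}

Let $\Cr_\I$ be the criterion that all but finitely many steps are valid and the set of misses belongs to $\I$.

\begin{thm}\label{thm:levels}
For every tolerance $\I$ we have $\lambda(\Cr_\I)=1+\ell(\I)$, where $1+\omega=\omega$ and $1+\infty=\infty$. If $\I$ omits some set with infinite complement, then $\Cr_\I$ is not solvable on any uncountable collection.
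\end{thm}

\begin{cor}[There are three notions of negligible misses]\label{cor:tri}
Let $\I$ be any ideal and $\X$ any collection. Then $\ell(\I)\in\{0,\omega,\infty\}$, and $\Cr_\I$ is solvable on $\X$ exactly in the following cases.
\begin{center}
\begin{tabular}{c|l|l}
$\ell(\I)$ & Example of $\I$ & Condition on $\X$\\ \hline
$0$ & finite sets & countable and identifiable in the limit\\
$\omega$ & upper Banach density zero & countable, and every language has finite rank\\
$\infty$ & density zero & countable
\end{tabular}
\end{center}
\end{cor}

\subsection{Overview of Results: Element-Based Generation}

With one output per step, the adversary can take half the strings even when $K$ is known. To separate this race from the cost of not knowing $K$, we let a \emph{generator} output a finite set of unseen strings at each step. It is \emph{valid} on $\X$ if, on every enumeration of every $K\in\X$, its outputs eventually lie in $K$. Our impossibility results apply in particular to one output per step.

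A string of $K$ is \emph{lost} if the generator does not output it before the adversary reveals it. We say that $\X$ is \emph{generatable with losses in $\I$} if for some valid generator the set $\{\pi_K(x):x\text{ is lost}\}$ always belongs to $\I$. A tolerance \emph{excludes long runs} if, for some rate $g$, none of its members contains infinitely many of the intervals $[n,g(n)]$. The words Borel and analytic refer to the product topology on subsets of $\N$ or $U$.

\begin{thm}\label{thm:element}
Let $\I$ be a Borel tolerance.
\begin{enumerate}
\item A countable collection $\X$ is generatable with losses in $\I$ under every ordering of $U$ if and only if $\rk^*(\X)\le\ell(\I)$.
\item If $\I$ excludes long runs, then no uncountable analytic collection is generatable with losses in $\I$ under every ordering.
\end{enumerate}
\end{thm}

So a Borel notion of breadth can be guaranteed for all countable collections exactly when it tolerates all sufficiently thin sets. We also obtain the answer to Question ($\ast\!\ast\!\ast$). The \emph{lower Banach density} of a set in $K$ is the lower limit of its proportion in intervals of $K$, as their length grows.

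\begin{cor}\label{cor:converse}
Let $\X$ be an analytic collection.
\begin{enumerate}
\item Under every ordering some valid generator guarantees an output set of positive lower density in $K$ if and only if $\X$ is countable.
\item The same holds for positive lower Banach density if and only if $\X$ is countable and every language has finite coarse rank.
\end{enumerate}
\end{cor}

Together with \cite{KW26a}, part 1 shows that with one output per step, the best lower density available for an analytic collection under all orderings is either $0$ or $1/2$.

\xhdr{Proof idea}
From an enumeration we maintain a finite descending chain of languages. Eventually $K$ occupies a fixed position in the chain, and the chain is cut back to $K$ infinitely often. All remaining uncertainty is about this position. Ranks decrease along the chain, so any collection of at least the same rank can imitate the chain's growth and collapse, step for step, with an enumeration of one of its own languages. We run a given algorithm on the imitation and round each of its hypotheses up to a position in the chain. The corresponding language in the original chain is at least as good in all three respects.

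\section{A Chain of Hypotheses that Returns to the True Language}\label{sec:chain}

We treat the two ranks together. In the \emph{fine} case, $L'\prec L$ means $L'\subsetneq L$. In the \emph{coarse} case it means that $L'\subseteq L$ and $L\setminus L'$ is infinite. In this section and in Lemma~\ref{lem:transfer}, $\rho$ denotes the rank for the case at hand.

\subsection{Ranks and locking}

\begin{lem}\label{lem:rank}
Let $L\in\X$.
\begin{enumerate}
\item[(a)] Suppose $\rho(L)>\beta$ or $\rho(L)=\beta=\infty$. For every finite $F\subseteq L$ there is $L'\in\X$ with $F\subseteq L'\prec L$ and $\rho(L')\ge\beta$.
\item[(b)] Suppose $\rho(L)\ne\infty$. There is a finite $T(L)\subseteq L$ such that every $L'\in\X$ with $T(L)\subseteq L'\subseteq L$ has $\rho(L')\le\rho(L)$, with strict inequality if $L'\prec L$.
\end{enumerate}
\end{lem}

\begin{proof}
For an ordinal $\beta$, part (a) restates $L\in d(\X^{(\beta)})$. The languages of rank $\infty$ form the set at which the derivatives stabilize, and this set is its own derivative. That gives the other case.

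For (b), let $\beta=\rho(L)$. Since $L\notin d(\X^{(\beta)})$, there is a finite $T(L)\subseteq L$ such that $T(L)\subseteq L'\prec L$ implies $\rho(L')<\beta$. Now let $T(L)\subseteq L'\subseteq L$. Every $L''$ with $T(L)\subseteq L''\prec L'$ satisfies $L''\prec L$, so it has rank less than $\beta$. By (a), $\rho(L')\le\beta$.
\end{proof}

Set $T(L)=\emptyset$ when $\rho(L)=\infty$. A history $\tau$ in $L$ \emph{locks} $L$ for a property $P$ of histories if every history in $L$ that extends $\tau$, including $\tau$, has $P$.

\begin{lem}[Locking]\label{lem:lock}
Let $P_1,P_2,\dots$ be properties of histories. Suppose that for each enumeration of $L$, some $P_n$ holds for all sufficiently long prefixes. Then every history $\sigma$ in $L$ has an extension that locks $L$ for some $P_n$.
\end{lem}

\begin{proof}
Otherwise, for each $n$, every extension of $\sigma$ in $L$ extends further in $L$ to a history without $P_n$. Starting from $\sigma$, alternately pass to such an extension and append the first unlisted string of $L$, using each $n$ infinitely often. The result enumerates $L$ and violates every $P_n$ infinitely often.
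\end{proof}

\begin{lem}\label{lem:lockchain}
For each $L\in\X$, let $P_L$ hold for all sufficiently long prefixes of every enumeration of $L$. Let $\rho(K)\ge k$, where $k$ is finite, and let $\sigma$ be a history in $K$. Then there are languages $K=J_0\succ J_1\succ\dots\succ J_k$ in $\X$ and an extension $\tau$ of $\sigma$ in $J_k$ that locks each $J_i$ for $P_{J_i}$.
\end{lem}

\begin{proof}
Extend $\sigma$ to lock $J_0$. Given $J_i$ of rank at least $k-i>0$, use Lemma~\ref{lem:rank}(a) to choose $J_{i+1}\prec J_i$ of rank at least $k-i-1$ containing the current history. Extend the history to lock $J_{i+1}$. The extension stays inside all earlier languages, so they remain locked.
\end{proof}

\subsection{The chain}

Let $\X=\{L_1,L_2,\dots\}$ be countable. Call $L$ \emph{active} at step $t$ if $T(L)\subseteq S_t\subseteq L$. We maintain a chain $C_0\supsetneq C_1\supsetneq\dots\supsetneq C_m$ of languages, initially empty. On receiving $w_t$ we do one of two things.
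\begin{itemize}
\item \emph{Deletion step.} If some entries do not contain $w_t$, delete them. They form a final segment of the chain.
\item \emph{Quiet step.} Otherwise, append the active language of least index that is a proper subset of the last entry, if there is one. If the chain is empty, every active language qualifies.
\end{itemize}
After step $t$, all entries contain $S_t$. While the chain is empty, the algorithms below use the hypothesis $L_1$.

\begin{lem}\label{lem:chain}
On every enumeration of $K\in\X$, the following hold.
\begin{enumerate}
\item[(a)] Always $\rho(C_{i+1})\le\rho(C_i)$. The inequality is strict if $C_{i+1}\prec C_i$ and $\rho(C_i)\neq\infty$.
\item[(b)] At some step $K$ is appended, and from then on the chain begins with a fixed segment $C_0\supsetneq\dots\supsetneq C_h=K$.
\item[(c)] Infinitely many quiet steps begin with $K$ as the last entry.
\end{enumerate}
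\end{lem}

\begin{proof}
If $C_{i+1}$ is appended at step $t$, then $T(C_i)\subseteq S_t\subseteq C_{i+1}$. So (a) follows from Lemma~\ref{lem:rank}(b).

Call an entry \emph{permanent} if it contains $K$. Permanent entries are never deleted and form an initial segment. Every other entry is eventually deleted, because it omits a string of $K$. Just after the first non-permanent entry is deleted, all entries are permanent. Hence infinitely many steps begin with only permanent entries, and all such steps are quiet.

Let $K=L_z$. From some step on, $K$ is active and every $L_i\supseteq S_t$ with $i\le z$ contains $K$. Consider a later step that begins with only permanent entries, none equal to $K$. Then $K$ qualifies for appending. So the appended language has index at most $z$, and is permanent. This can happen at most $z$ times in a row, so $K$ is appended, proving (b). Afterwards, a chain of permanent entries ends with $K$, which proves (c).
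\end{proof}

We call the steps after $K$ is appended \emph{late}, and we keep the letter $h$ for the position of $K$.

\section{The Rank is a Complete Invariant}

\subsection{Transferring algorithms between collections}

In the next lemma, each of $\X$ and $\Y$ carries either the fine or the coarse relation. The two choices may differ.

\begin{lem}[Transfer]\label{lem:transfer}
Let $\X$ be countable, and suppose that for each $L\in\X$ some $L'\in\Y$ has $\rho_\Y(L')\ge\rho_\X(L)$. To every enumeration $(w_t)$ of a language $K\in\X$ one can assign an enumeration $(w'_t)$ of a language $K'\in\Y$ so that the following holds.

For every algorithm $\mathcal B$ there is an index-based algorithm $\mathcal A$ for $\X$ such that, on each such pair of enumerations, the hypotheses $H_t$ of $\mathcal A$ and $H'_t$ of $\mathcal B$ satisfy, for all large $t$:
\begin{enumerate}
\item[(i)] If $H'_t\subseteq K'$, then $H_t\subseteq K$.
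\item[(ii)] $H_t$ and $K$ are comparable under inclusion. If $H_t\prec K$, then $H'_t\subseteq D$ for some $D\in\Y$ with $D\prec K'$.
\item[(iii)] If $\X$ carries the fine relation and $w'_t\in H'_{t-1}$, then $w_t\in H_{t-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Run the chain of Section~\ref{sec:chain} on $(w_t)$. When it equals $C_0,\dots,C_m$ after step $t$, we keep \emph{shadow languages} $D_0\supseteq\dots\supseteq D_m$ in $\Y$ and a \emph{shadow history} $(w'_1,\dots,w'_t)$ in $D_m$. They will satisfy
\begin{equation}\label{eq:inv}
\rho_\Y(D_i)\ge\rho_\X(C_i),\qquad
\begin{cases}D_{i+1}\prec D_i&\text{if }C_{i+1}\prec C_i,\\ D_{i+1}=D_i&\text{otherwise.}\end{cases}
\end{equation}
If the chain is nonempty after step $t$, we update the shadow in one of three ways.

\emph{Restart.} Suppose $C_0$ has just been appended to the empty chain. Choose $D_0$ with $\rho_\Y(D_0)\ge\rho_\X(C_0)$, and replace the whole shadow history by the first $t$ strings of $D_0$.

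\emph{Deletion step leaving $C_0,\dots,C_i$.} If $D_{i+1}\ne D_i$, let $w'_t$ be the first string of $D_i\setminus D_{i+1}$. It is new, because the shadow history lies in $D_{i+1}$. If $D_{i+1}=D_i$, let $w'_t$ be the first unlisted string of $D_i$. Then discard the shadow languages after $D_i$.

\emph{Quiet step beginning with $C_0,\dots,C_m$.} Let $w'_t$ be the first unlisted string of $D_m$. If a language $C_{m+1}\prec C_m$ is appended, choose $D_{m+1}\prec D_m$ containing $w'_1,\dots,w'_t$ with $\rho_\Y(D_{m+1})\ge\rho_\X(C_{m+1})$. Lemma~\ref{lem:rank}(a) provides it, since by Lemma~\ref{lem:chain}(a) either $\rho_\Y(D_m)=\infty$ or
\[
\rho_\Y(D_m)\ge\rho_\X(C_m)>\rho_\X(C_{m+1}).
\]
If the appended language does not satisfy $C_{m+1}\prec C_m$, put $D_{m+1}=D_m$. This also preserves \eqref{eq:inv}, by Lemma~\ref{lem:chain}(a).

By Lemma~\ref{lem:chain}(b) there is a last restart, and $D_h$ is the same at all late steps. Put $K'=D_h$. After the last restart, the shadow histories are prefixes of a single sequence $(w'_t)$ of distinct strings of $K'$. Each of the infinitely many steps in Lemma~\ref{lem:chain}(c) lists the first unlisted string of $K'$. So $(w'_t)$ enumerates $K'$.

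The algorithm $\mathcal A$ computes the hypothesis $H'_t$ of $\mathcal B$ on the current shadow history. It outputs $H_t=C_j$, where $j$ is the largest index with $H'_t\subseteq D_j$, or $j=0$ if there is none. Consider a late step $t$.

If $H'_t\subseteq D_h$, then $j\ge h$, which gives (i). Both $H_t$ and $K$ lie on the chain, so they are comparable. If $C_j\prec C_h$, then $j>h$ and $C_{i+1}\prec C_i$ for some $i$ with $h\le i<j$. Hence $H'_t\subseteq D_j\prec D_h$, which gives (ii).

For (iii), suppose $w_t\notin H_{t-1}=C_j$. Then step $t$ is a deletion step leaving $C_0,\dots,C_i$ with $h\le i<j$. In the fine case $C_{i+1}\prec C_i$, so $D_{i+1}\ne D_i$ and therefore $w'_t\notin D_{i+1}$. Since $j>0$, we have $H'_{t-1}\subseteq D_j\subseteq D_{i+1}$. Thus $w'_t\notin H'_{t-1}$.
\end{proof}

The shadow enumeration does not depend on $\mathcal B$. So the lemma also applies to a randomized $\mathcal B$, separately for each outcome of its coins, and success probabilities on fixed enumerations are preserved. Also, a restart forgets everything before it. We may therefore choose $\Y$ and $\mathcal B$ afresh at each restart, as functions of $C_0$.

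\subsection{Separating different ranks}

\begin{prop}\label{prop:sep}
For each countable ordinal $\alpha\ge1$ there is a criterion $\Cr_\alpha$ that is solvable on a countable $\X$ if and only if $\rk(\X)\le\alpha$.
\end{prop}

\begin{proof}
Partition $\N$ into infinite sets $A_\beta$, for $\beta<\alpha$. Let $\Cr_\alpha$ require that for some $\beta<\alpha$,
\[
A_\beta\subseteq^*\Com\qquad\text{and}\qquad\bigcup_{\gamma\le\beta}A_\gamma\subseteq^*\Val .
\]

Suppose $\rk(\X)\le\alpha$. At a step in $A_\gamma$, output the first entry of the fine chain that has rank at most $\gamma$, or the last entry if there is none. Ranks strictly decrease along the chain. So with $\beta=\rho(K)$, the output at late steps is $K$ on $A_\beta$, and it is a subset of $K$ on every $A_\gamma$ with $\gamma\le\beta$.

Conversely, fix an algorithm that solves $\Cr_\alpha$ on $\X$. Say that a history of length $t$, with hypothesis $H$, has property $P(L,\beta)$ if
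\[
t\in A_\beta\Rightarrow H\supseteq L\qquad\text{and}\qquad t\in\textstyle\bigcup_{\gamma\le\beta}A_\gamma\Rightarrow H\subseteq L.
\]
By Lemma~\ref{lem:lock}, every history in $L\in\X$ extends to one that locks $L$ for some $P(L,\beta)$ with $\beta<\alpha$. It suffices to show, by induction on $\beta$, that the existence of such a locking history $\tau$ implies $\rho(L)\le\beta$.

Let $L'\subsetneq L$ be any member of $\X$ containing the strings of $\tau$. Extend $\tau$ to lock $L'$ for some $P(L',\beta')$, and extend it further in $L'$ to a length in $A_\beta$. The hypothesis there contains $L$, so it is not a subset of $L'$. Hence $\beta'<\beta$, and by induction $\rho(L')<\beta$. Lemma~\ref{lem:rank}(a) now gives $\rho(L)\le\beta$.
\end{proof}

Note that $\Cr_1$ is identification in the limit.

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:density}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
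For part 1, let $\lambda(\Cr)$ be the supremum of the ranks of the countable collections on which $\Cr$ is solvable, or $0$ if there are none. It equals $\infty$ only if one of those ranks does, since the others are countable ordinals. Solvability on $\X$ implies $\rk(\X)\le\lambda(\Cr)$ by definition.

Suppose that $\rk(\X)\le\lambda(\Cr)$. For each $L\in\X$ there is then a collection $\Y$, with an algorithm $\mathcal B$ solving $\Cr$ on it, that contains a language of rank at least $\rho(L)$. Apply Lemma~\ref{lem:transfer} with both relations fine, using the pair $(\Y,\mathcal B)$ chosen for $L=C_0$ at each restart. By (i), (ii) and (iii), each of the sets $\Val$, $\Com$, $\Hit$ of $\mathcal B$ is contained, up to a finite set, in the corresponding set of $\mathcal A$. So $\mathcal A$ solves $\Cr$.

Part 2 follows from part 1 and Proposition~\ref{prop:sep}.

For part 3, Proposition~\ref{prop:sep} gives the ordinal thresholds, and the criterion containing all triples has threshold $\infty$. Example~\ref{ex:ranks} gives collections of ranks $1$ and $\infty$. For a countable limit ordinal, take the union of collections of all smaller positive ranks on disjoint ground sets. Given $\Z$ of rank $\alpha$, split $U$ into infinite sets $U_1,U_2,\dots$, and put a copy $\Z_n$ of $\Z$ on a proper subset of each $U_n$. Let
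\[
\X=\{U\}\cup\{(U\setminus U_n)\cup L: n\in\N,\ L\in\Z_n\}.
\]
Languages with different $n$ are incomparable, so each has the same rank as in $\Z$. Every finite set lies in all the languages with large enough $n$. Hence $\rho(U)=\alpha$ and $\rk(\X)=\alpha+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Choose a countable $\Z$ with $\rk(\Z)=\rk^*(\X)$. Then (a) says that $\Cr$ is solvable on $\Z$. Give $\Z$ the fine relation and $\X$ the coarse one, so that Lemma~\ref{lem:transfer} applies in both directions.

Assume (a), and transfer a solution from $\Z$ to $\X$. Late valid steps remain valid. If $H'_t$ is complete, then (ii) shows that $H_t$ is comparable with $K$ and $H_t\not\prec K$, so $K\subseteq^*H_t$. This gives (b), which clearly implies (c).

Assume (c). We order $U$ in stages, treating each pair $L\prec L'$ in $\X$ infinitely often. If $N$ strings have been listed, list $N^2$ new strings of $L'\setminus L$, and then the first unlisted $u_i$. In this ordering, $L$ has lower density zero in $L'$ whenever $L\prec L'$. Transfer the algorithm given by (c) from $\X$ to $\Z$. Late valid steps again remain valid. If $H'_t$ has positive lower density in $K'$, then it lies in no $D\prec K'$, so $H_t\supseteq K$ by (ii). Thus $\Cr$ is solvable on $\Z$.
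\end{proof}

\section{Breadth vs Validity: Index-Based}

We now compute thresholds. Throughout this section the relation and the chain are the fine ones.

\subsection{Frequencies of invalid and accurate steps}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Suppose $rp\le1$, $(r-1)p\le q$ and $\rk(\X)\le r$. The chain has at most $r$ entries. Choose disjoint sets $A_0,\dots,A_{r-2}$ of density $p$. At a step in $A_j$, output $C_j$ if it exists. In all other cases output the last entry.

Late invalid steps lie in $\bigcup_j A_j$, which has density at most $q$. If $h\le r-2$, the late steps in $A_h$ are accurate. If $h=r-1$, then $K$ is always the last entry at late steps. The late steps outside $\bigcup_j A_j$ are then accurate, and they have density $1-(r-1)p\ge p$.

Conversely, suppose the criterion is solvable on $\X$ and $\rk(\X)\ge r$. Fix $\varepsilon>0$. Let $P_L$ say that the history is nonempty, that at least a $p-\varepsilon$ fraction of the hypotheses so far equal $L$, and that at most a $q+\varepsilon$ fraction are not subsets of $L$. Lemma~\ref{lem:lockchain} gives one history that has $P_{J_i}$ for all members of a chain $J_0\supsetneq\dots\supsetneq J_{r-1}$. These languages are distinct, so $r(p-\varepsilon)\le1$. The first $r-1$ of them are not subsets of the last, so $(r-1)(p-\varepsilon)\le q+\varepsilon$. Let $\varepsilon\to0$.
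\end{proof}

\subsection{Levels and a game}\label{sec:game}

Suppose $\ell(\I)\le\omega$. Then a single rate $f$ puts every $(r,f)$-sparse set in $\I$, for all finite $r\le\ell(\I)$. This is immediate when the level is finite. At level $\omega$, take an $f$ that eventually dominates the rate for each $r$, and discard finitely many elements. We call such an $f$ \emph{suitable} for $\I$. At level $\infty$, we call $f$ suitable if all $f$-thin sets are in $\I$.

The lower bounds use the \emph{burst game} with sizes $r_1,r_2,\dots$. In round $n$, Player I names an integer $m_n$. Player II answers with a set $a_n$, possibly empty, of at most $r_n$ integers greater than $m_n$. Player I wins if $\bigcup_n a_n\in\I$.

\begin{lem}\label{lem:game}
If Player I has a winning strategy for the constant sizes $r_n=r\ge1$, then $\ell(\I)\ge r$. If Player I has a winning strategy for the sizes $r_n=n$, then $\ell(\I)=\infty$.
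\end{lem}

\begin{proof}
Choose a rate $g$ such that $g(x)$ bounds every move the strategy makes in a round $n\le x+1$ when all earlier answers are subsets of $[1,x]$. There are finitely many such moves. Write $g^k$ for the $k$-fold iterate. Split an infinite set $M=\{x_1<x_2<\cdots\}$ into \emph{clusters} by cutting wherever $x_{i+1}>g(x_i)$. We show that when $M$ is sparse or thin enough, Player II can legally play all but finitely much of it against the strategy. Then $M\in\I$.

For constant sizes, let $M$ be $(r,g^r)$-sparse. Any $r+1$ consecutive elements of a cluster would lie in an interval $[x,g^r(x)]$, so clusters have at most $r$ elements. Discard those that begin at or below $g(1)$, and play the $n$-th remaining cluster in round $n$. The first answer is legal. For $n>1$, the largest element $x$ played earlier is at least $n-1$. So $m_n\le g(x)$, which is below the next cluster.

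For the sizes $r_n=n$, let $f(j)=g^{j+1}(j)$ and let $M$ be $f$-thin, so that $x_j>f(j)$. If $x_i$ and $x_j$ lie in one cluster, with $i\le j$, then $x_j\le g^{j-i}(x_i)$, which forces $x_i>g(j)$. In particular clusters are finite. Play the cluster $\{x_i,\dots,x_j\}$ in round $j$, and play the empty set in rounds assigned no cluster. This cluster has at most $j$ elements, and, with $x_0=0$, we have $m_j\le g(\max(j,x_{i-1}))<x_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:levels}}

\xhdr{The algorithm}
Let $\X$ be countable with $\rk(\X)\le1+\ell(\I)$, and let $f$ be suitable for $\I$. We keep a pointer $j_t$ into the chain, with $j_0=0$, and output $H_t=C_{j_t}$. Call step $t$ an \emph{advance} if it is a hit and $t>f(s)$ for every earlier miss or advance $s$. Let $e_t$ be the position of the last entry after step $t$, or $0$ if the chain is empty. Put
\[
j_t=\begin{cases}\min(j_{t-1}+1,\,e_t)&\text{if $t$ is an advance},\\ \min(j_{t-1},\,e_t)&\text{otherwise.}\end{cases}
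\]
At late steps $e_t\ge h$. While the pointer is below $h$ there are no late misses, so advances recur until it reaches $h$. It never falls below $h$ again. Hence the algorithm is eventually valid.

Each late miss deletes the current hypothesis and so strictly decreases the pointer. The pointer increases only at advances, and by at most one.

If $\ell(\I)\le\omega$, then $r=\rho(K)$ is finite and at most $\ell(\I)$. By Lemma~\ref{lem:chain}(a), the pointer eventually stays in $[h,h+r]$. After a miss at step $s$ there is no advance through step $f(s)$. So for large $s$ the interval $[s,f(s)]$ contains at most $r$ misses. Apart from finitely many, the misses form an $(r,f)$-sparse set.

If $\ell(\I)=\infty$, let $s_1<s_2<\cdots$ be the advances. Since $s_{i+1}>f(s_i)\ge f(i)$, there are at most $i$ advances, and hence at most $i$ late misses, by step $f(i)$. So the late misses other than the first form an $f$-thin set. In both cases the set of misses belongs to $\I$.

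\xhdr{The adversary}
Suppose an algorithm solves $\Cr_\I$ on $\X$ although $\rk(\X)>1+\ell(\I)$. Put $r_n=\ell(\I)+1$ if the level is finite, and $r_n=n$ if it is $\omega$. Some $K\in\X$ has $\rho(K)\ge r_n$ for all $n$. We describe a winning strategy for Player I, contradicting Lemma~\ref{lem:game}.

Player I keeps a history in $K$. In round $n$ it appends the first unlisted string of $K$. It then applies Lemma~\ref{lem:lockchain} with $k=r_n$, where $P_L$ says that the current hypothesis is a subset of $L$. This gives a chain $J_0\supsetneq\dots\supsetneq J_k$ and a history $\tau$. Player I names the length of $\tau$.

Suppose Player II answers $t_1<\dots<t_b$, where $b\le k$. Extend the history through step $t_b$ by listing a string of $J_{k-i}\setminus J_{k-i+1}$ at step $t_i$, and new strings of $J_k$ at all other steps. Before step $t_i$ the history lies in $J_{k-i+1}$, which is locked. So the string listed at step $t_i$ is new, and it lies outside $H_{t_i-1}$.

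Every play thus produces an enumeration of $K$ whose misses include $\bigcup_n a_n$. Hence this union is in $\I$, as required.

\xhdr{Uncountable collections}
Let $M\notin\I$ have infinite complement, and take any eventually valid algorithm for an uncountable $\X$. There are countably many histories, so some $K\in\X$ never equals $H_t\cup S_t$. At a step $t\in M$, list a string of $K\setminus(H_{t-1}\cup S_{t-1})$ if there is one. In all other cases list the first unlisted string of $K$. This enumerates $K$. Once the hypotheses are valid, $H_{t-1}\cup S_{t-1}$ is a proper subset of $K$, so every later step in $M$ is a miss. The set of misses is therefore not in $\I$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
Taking every $r$-th element splits an $(r,f)$-sparse set into $r$ sets that are $(1,f)$-sparse. So an ideal of positive level has level $\omega$ or $\infty$. An ideal omits the even numbers or the odd numbers, so Theorem~\ref{thm:levels} excludes uncountable collections. The three thresholds are $1$, $\omega$ and $\infty$, and rank $1$ means identifiability by Proposition~\ref{prop:sep}.
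\end{proof}

\section{Breadth vs Validity: Element-Based}

We now prove Theorem~\ref{thm:element}. Throughout this section the relation and the chain are the coarse ones. Locking a language $L$ refers to the property that the current outputs lie in $L$. A string is \emph{used} once it has been revealed or output.

\subsection{The generator}

Let $\X$ be countable with $\rk^*(\X)\le\ell(\I)$. Fix an ordering, and a rate $f$ suitable for $\I$. At step $t$, let $G_t$ be the last entry of the chain after any deletion and before any appending. (If there is none, output any unseen string and put $R_t=R_{t-1}$, with $R_0=\emptyset$.) Choose a finite set $R_t\supseteq R_{t-1}$ that contains:
\begin{itemize}
\item the first $f(\max(2t,\pi_L(w_t)))$ strings of each entry $L$ up to and including $G_t$;
\item the difference $G_t\setminus L'$, if a language $L'$ is appended at this step and the difference is finite;
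\item at least one unused string of $G_t$.
\end{itemize}
Output all unused strings of $G_t\cap R_t$. At late steps $G_t\subseteq K$, so the generator is valid. The next two lemmas show that its losses lie in $\I$, at levels at most $\omega$ and at level $\infty$ respectively.

\begin{lem}
If $\rho^*(K)=k$ is finite, then for all large $x$ at most $k+1$ lost strings have positions in $[x,f(x)]$.
\end{lem}

\begin{proof}
Let $W\subseteq K$ be the set of strings with these positions, and let $s$ be the first step at which one of them is revealed. For large $x$, step $s$ is late. Since $\pi_K(w_s)\ge x$, we have $W\subseteq R_t$ for all $t\ge s$. Write the chain from $K$ to $G_s$ as $C_h\supsetneq\dots\supsetneq C_m$. It splits $K$ into $C_m$ and the layers $C_i\setminus C_{i+1}$, for $h\le i<m$. By Lemma~\ref{lem:chain}(a), at most $k$ of these layers are infinite.

After step $s$ every string of $W\cap C_m$ is used, so only $w_s$ can be lost there.

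Suppose the layer $C_i\setminus C_{i+1}$ is finite. All of its strings were used by the end of the step that appended $C_{i+1}$. That step came before $s$, so no string of $W$ in this layer is lost.

Suppose the layer is infinite, and let $t>s$ be the first step that reveals a string of $W$ in it. The entry $C_{i+1}$ is deleted at some step $t'$ with $s<t'\le t$, and then $G_{t'}\supseteq C_i$. So all of $W\cap C_i$ is used after step $t'$, and only $w_t$ can be lost from $W$ in this layer.
\end{proof}

\begin{lem}
For every $K\in\X$, all but finitely many of the lost positions form an $f$-thin set.
\end{lem}

\begin{proof}
For large $t$ define an earlier late step $s(t)$ as follows. If step $t$ is quiet, put $s(t)=t-1$. If it is a deletion step, let $s(t)$ be the step that appended the first deleted entry. In both cases $w_t\in G_{s(t)}$. Each step equals $s(t)$ for at most two values of $t$, one of each kind.

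If $w_t$ is lost, then $w_t\notin R_{s(t)}$, and so $\pi_K(w_t)>f(2s(t))$. A loss at a position at most $f(i)$ therefore has $s(t)<i/2$. There are fewer than $i$ such steps $t$.
\end{proof}

\subsection{Countable collections of larger rank}

Now let $\X$ be countable with $\rk^*(\X)>\ell(\I)$. Put $r_n=\ell(\I)+1$ if the level is finite, and $r_n=n$ if it is $\omega$. Some $K\in\X$ has $\rho^*(K)\ge r_n-1$ for all $n$.

The ordering must be fixed before the generator is known, so here we need a strategy for Player II. By Lemma~\ref{lem:game}, Player I has no winning strategy in the burst game with these sizes. Martin's theorem \cite{Martin} states that in an infinite game of perfect information with countably many possible moves and a Borel winning set, one player has a winning strategy. Since $\I$ is Borel, Player II has a winning strategy $\Phi$.

\xhdr{The ordering}
A \emph{task} consists of moves $m_1,\dots,m_{n-1}$ of Player I and a chain $K=J_0\succ\dots\succ J_k$ in $\X$ with $k=r_n-1$. The chain splits $K$ into $r_n$ infinite layers, namely $J_k$ and the sets $J_i\setminus J_{i+1}$. There are countably many tasks.

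We assign positions to the strings of $K$ in stages, treating each task infinitely often. To treat a task, choose $m$ larger than all positions assigned so far, and let $a=\Phi(m_1,\dots,m_{n-1},m)$. Assign the positions in $a$ to unassigned strings, taken from distinct layers. Call this set of strings a \emph{trap} for the task, with \emph{bid} $m$. Finish the stage by giving the least free position to the first unassigned $u_i\in K$.

The result is a bijection $\pi_K:K\to\N$. Extend it to an ordering of $U$ by interleaving the other strings. Traps made at different stages are disjoint.

\xhdr{The adversary}
Fix a valid generator. In round $n$, append the first unlisted string of $K$ to the current history. Then use Lemma~\ref{lem:lockchain} to extend the history so that it locks a chain $K=J_0\succ\dots\succ J_k$, with $k=r_n-1$. This chain and the earlier bids $m_1,\dots,m_{n-1}$ form a task. Only finitely many strings are used, so some trap for this task contains no used string. Let $m_n$ be its bid, and reveal its strings from the innermost layer outward.

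The first of these strings is unused, so it is lost. Any later one lies in a layer $J_i\setminus J_{i+1}$. Until it is revealed, the history stays inside the locked language $J_{i+1}$, and so do all outputs made since the trap was chosen. So this string is lost as well.

The rounds together enumerate $K$. The lost positions include every answer of $\Phi$ to the moves $m_1,m_2,\dots$. Since $\Phi$ wins, they do not form a member of $\I$. This proves part 1 of Theorem~\ref{thm:element}.

\subsection{Uncountable collections}

Let $\X$ be uncountable and analytic, and let $\I$ exclude long runs with rate $g$. By the perfect set theorem \cite[Theorem 29.1]{Kechris}, $\X$ contains a nonempty compact set $\mathcal P$ with no isolated points in the product topology. A \emph{cell} is a nonempty set of the form $\{L\in\mathcal P: L\cap Z=F\}$, with $Z$ finite. There are countably many cells. They form a basis for $\mathcal P$, and each is compact and infinite.

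\xhdr{The ordering}
We list $U$ in stages, treating each cell infinitely often. Suppose $N$ strings have been listed and the cell is $V$. Put $k=g(N+1)$, and choose distinct unlisted strings $x_1,\dots,x_k$ such that:
\begin{itemize}
\item for each $j$, some member of $V$ contains $x_1,\dots,x_{j-1}$ but not $x_j$;
\item some member of $V$ contains all of $x_1,\dots,x_k$.
\end{itemize}
They can be chosen one at a time. The members of $V$ containing $x_1,\dots,x_{j-1}$ form a cell. It is infinite, so two of its members differ on an unlisted string, which we take as $x_j$. List $x_1,\dots,x_k$ consecutively, and call them a \emph{run} for $V$. Then list the first unlisted $u_i$.

In any language that contains this run, the run occupies $k$ consecutive positions, starting no later than $N+1$. These positions include $[N+1,g(N+1)]$.

\xhdr{The adversary}
Fix a valid generator. We keep a history $\sigma$ and a cell $V$ whose members all contain the strings of $\sigma$, starting from the empty history and $\mathcal P$. In round $n$, first shrink $V$ so that its members agree on $u_n$. If they contain $u_n$ and it has not been revealed, append it to $\sigma$.

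By Lemma~\ref{lem:lock}, each $L\in V$ is locked by some extension $\tau_L$ of $\sigma$. There are countably many histories. So by the Baire category theorem, there are a history $\tau$ and a cell $V'\subseteq V$ in which the languages with $\tau_L=\tau$ are dense. In particular, all members of $V'$ contain the strings of $\tau$. Extend $\sigma$ to $\tau$, choose a run $x_1,\dots,x_k$ for $V'$ that contains no used string, and reveal it in order.

For each $j$, the members of $V'$ that contain $x_1,\dots,x_{j-1}$ but not $x_j$ form a nonempty open set. So one of them is locked by $\tau$. All outputs from $\tau$ until $x_j$ is revealed lie in that language, and hence $x_j$ is lost. End the round by replacing $V$ with the cell of members of $V'$ that contain the whole run.

By compactness, some language $K$ lies in all these cells. The history that we build enumerates $K$, and infinitely many different runs are lost entirely. So the lost positions contain infinitely many intervals $[N+1,g(N+1)]$, and do not form a member of $\I$. This proves part 2 of Theorem~\ref{thm:element}. \qed

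\begin{proof}[Proof of Corollary~\ref{cor:converse}]
Let $\I_1$ and $\I_2$ consist of the sets whose complements have positive lower density and positive lower Banach density, respectively. Both are Borel tolerances, and both exclude long runs with $g(n)=n^2+1$. As in Example~\ref{ex:levels}, $\ell(\I_1)=\infty$ and $\ell(\I_2)=\omega$. Apply Theorem~\ref{thm:element}.
\end{proof}

\section{Concluding Remarks and Open Questions}

For criteria built from validity, completeness and coverage of the next example, the rank is the only feature of a countable collection that matters. For notions of breadth defined by a tolerance, the level is the only feature of the notion that matters. A new definition of this kind can be placed by checking which sparse and thin sets it tolerates.

Theorem~\ref{thm:main} concerns behavior in the limit. It does not cover bounds on the total number of errors, and it ignores computation. Our chain uses inclusion tests and the sets $T(L)$, which need not be computable. It would be interesting to know what replaces the well-ordering of collections when algorithms must be computable.

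Our element-based classification allows finitely many outputs per step and quantifies over orderings. With one output per step, the generator's own choices compete with each other, and we do not know whether the coarse rank still decides every Borel notion of breadth. We also do not know whether Corollary~\ref{cor:converse} extends beyond analytic collections.

Finally, one can ask whether a complete invariant exists when the adversary enumerates only part of the language \cite{KW26a}, and whether some Borel criterion is solvable on exactly those countable collections whose perfect kernel is empty.

\end{document}
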